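# Limits of Supra-Bayesian Fusion for Dependent Agents and Particle Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**—For linear Gaussian models, there is an explicit supra-Bayesian rule for fusing the posterior probability density functions (pdfs) of dependent agents. We ask how far this rule can be improved in other models when each posterior is represented by $N$ independent particles. We work with smooth, identifiable models that have positive pdfs and a bounded parameter set, and we let the number $n$ of independent repetitions of the experiment grow. The best attainable precision is a staircase. For $n^{r-1}\ll N\ll n^r$ it equals $n\mathbf J_r$, where $\mathbf J_r$ is an explicit matrix built from the first $r$ derivatives of the local log-likelihood functions. The Gaussian rule attains $\mathbf J_1$, so no method improves on it with $o(n)$ particles. Under a nondegeneracy condition, we also find the exact precision at the thresholds $n,n^2,\ldots$ Examples show that an arbitrarily high step can occur at any threshold. Finally, consider any nondegenerate linear Gaussian model and any particle budget $N_n$, however fast it grows. We construct an arbitrarily small perturbation of the noise for which the exact posteriors yield almost the oracle precision of the Gaussian model, while $N_n$ particles yield almost nothing beyond the Gaussian rule.

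## I. Introduction

When several agents have observed dependent data, a Bayesian fusion center can treat their posterior pdfs as data and condition on them. Koliander, El-Laham, Djurić, and Hlawatsch [1] developed a finite-dimensional form of this supra-Bayesian approach. Extending [2], [3], they derived the exact fusion rule for linear Gaussian models [1, Th. 23 and Cor. 24], which we call the *Gaussian rule*. This paper determines what it costs to do better than that rule in smooth non-Gaussian models.

### A. Motivation

Two of the questions raised in [1, Sec. X] are our starting point. The first is how close the Gaussian rule comes to the true supra-Bayesian posterior in other models, particularly approximately linear Gaussian ones. The second is how accuracy depends on the size of the representation, such as a set of particles, in which the pdfs are delivered.

The two questions are linked. After $n$ observations, the random part of the $r$th derivative of an agent's log-likelihood function changes its posterior by an amount of order $n^{-(r-1)/2}$. For $r\ge2$, these changes of shape have no first-order value if the agents are conditionally independent. For dependent agents, however, the shape of one posterior can be correlated with the error in the location of another. Reading the shape can then reduce the error of the fused estimate by a constant factor. Since $N$ particles resolve changes of order $N^{-1/2}$, one expects the $r$th derivative to become usable near $N=n^{r-1}$. We prove this, and we prove that the particles contain nothing else of first-order value.

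### B. Related Work

The optimal linear combination of dependent local scores or estimates is classical in composite likelihood theory [4], [5]. Its precision is our $\mathbf J_1$. Asymptotic normality of posteriors formed from composite likelihoods is treated in [6]. These results concern particular classes of fusion rules.

The recovery of lost information from higher derivatives of the log-likelihood function goes back to Fisher [7] and underlies higher-order asymptotic sufficiency [8]. The closest lower bound we know is due to Liu and Ihler [9]. It covers all combinations of local maximum likelihood estimates from independent data sets, where statistical curvature causes only a second-order loss. Monte Carlo fusion methods [10]–[12] target a product of local posteriors, which again corresponds to conditional independence. We are not aware of an earlier efficiency bound for arbitrary processing of particles from dependent posteriors.

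Our proofs use Le Cam's asymptotic theory [13], [14]. They also use a version of Prokhorov's central limit theorem in total variation [15], proved by a standard splitting argument (see, e.g., [16]). Posteriors given a sample mean were studied in [17]. Our last construction draws on Dynkin's observation that, outside exponential families, the likelihood function tends to retain the sample itself [18].

### C. Contributions and Paper Organization

Under the regularity assumptions of Section II, we obtain the following results.

- A lower bound for all fusion methods based on $n^{r-1}\ll N\ll n^r$ particles per agent, and a matching Gaussian limit for the supra-Bayesian posterior. The thresholds are covered when the local derivatives are linearly independent (Theorem 1).
- Asymptotic optimality of the Gaussian rule for $1\ll N\ll n$ (Corollary 2).
- The same staircase for pooling functions that act on the exact pdfs, with a squared Lipschitz constant in place of $N$ (Corollary 3).
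- Two-agent models with one arbitrarily high step at a prescribed threshold, or with a step at every threshold (Examples 1 and 2).
- For any prescribed particle budget, approximately linear Gaussian models in which exact supra-Bayesian fusion is almost as precise as the Gaussian oracle, while the particles permit almost no improvement on the Gaussian rule (Theorem 4).

Section II sets up the problem, Section III presents the staircase, and Section IV treats approximately linear Gaussian models. Sections V and VI discuss limitations and conclusions. The proofs are in the appendices.

### D. Notation

We write $\mathbf A^+$ for the pseudoinverse, $\preceq$ for the positive semidefinite order, and $\Rightarrow$ for convergence in distribution. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. For a multi-index $\alpha$, $\partial^\alpha$ is a derivative with respect to $\boldsymbol\theta$. The total variation distance is $d_{\rm TV}$, and $d_{\rm H}(q,q')=\|\sqrt q-\sqrt{q'}\|_2$ is the Hellinger distance. Recall that $d_{\rm TV}\le d_{\rm H}$ and that $d_{\rm H}^2$ is subadditive over products. The scalar $C$ denotes a constant that may change from line to line.

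## II. Supra-Bayesian Fusion of Particles

### A. Basic Framework

Let $\Theta\subset\mathbb R^d$ be bounded, open, and convex. The prior pdf $p(\boldsymbol\theta)$ is continuous, positive, and bounded on $\Theta$. One run of the experiment produces $\mathbf y=(\mathbf y_1,\ldots,\mathbf y_K)\in\mathbb R^{d_y}$ with known pdf $p(\mathbf y|\boldsymbol\theta)$. The components $\mathbf y_k$ may be dependent given $\boldsymbol\theta$.

The experiment is repeated independently $n$ times, and agent $k$ forms the local posterior
$$\pi_k(\boldsymbol\theta)\propto p(\boldsymbol\theta)\prod_{i=1}^n p(\mathbf y_k^{(i)}|\boldsymbol\theta).$$
It sends $N=N_n$ draws from $\pi_k$ to the fusion center. All draws are independent given the observations, and we denote their collection by $\mathcal X$. The supra-Bayesian fusion result is $p(\boldsymbol\theta|\mathcal X)$.

We analyze this result at a fixed true value $\boldsymbol\theta_0\in\Theta$. Unless stated otherwise, probabilities and expectations refer to $\boldsymbol\theta_0$.

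**Assumption 1 (Global Model).** The pdf $p(\mathbf y|\boldsymbol\theta)$ is positive and jointly continuous on $\mathbb R^{d_y}\times\Theta$. It is differentiable in quadratic mean at $\boldsymbol\theta_0$, with score $\mathbf s$.

**Assumption 2 (Local Models).** There is a bounded, open, convex set $\Theta'\supset\overline\Theta$ such that the following holds for each $k$. The function $l_k(\mathbf y_k,\boldsymbol\theta)=\log p(\mathbf y_k|\boldsymbol\theta)$ extends to a $C^\infty$ function of $\mathbf y_k$ and $\boldsymbol\theta\in\Theta'$, and
$$\sup_{\boldsymbol\theta\in\Theta'}\mathbb E\big[(\partial^\alpha l_k(\mathbf y_k,\boldsymbol\theta))^2\big]<\infty\qquad\text{for all }|\alpha|\ge1.$$
Moreover, for some $\kappa>0$ and all $\boldsymbol\theta\in\Theta$,
$$\mathcal D_k(\boldsymbol\theta)\triangleq\mathbb E[l_k(\mathbf y_k,\boldsymbol\theta_0)-l_k(\mathbf y_k,\boldsymbol\theta)]\ge\kappa\|\boldsymbol\theta-\boldsymbol\theta_0\|^2 .$$

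Let $\mathbf s_k=\nabla_{\boldsymbol\theta}l_k(\mathbf y_k,\boldsymbol\theta_0)$, $\mathbf F_k=\mathbb E[\mathbf s_k\mathbf s_k^\intercal]$, and $\mathbf F=\mathbb E[\mathbf s\mathbf s^\intercal]$. The matrix $\mathbf F$ is the information per repetition available to an oracle that sees all observations.

Marginalization preserves differentiability in quadratic mean, and $\mathbf s_k=\mathbb E[\mathbf s|\mathbf y_k]$ [19]. Comparing the resulting likelihood expansion [13, Th. 7.2] with Taylor's formula gives the usual identity $\nabla^2\mathcal D_k(\boldsymbol\theta_0)=\mathbf F_k$. In particular, $\mathbf F_k$ is positive definite.

### B. Performance Measure

Let $P_{n,\mathbf u}$ and $\mathbb E_{n,\mathbf u}$ refer to the parameter $\boldsymbol\theta_0+\mathbf u/\sqrt n$. For possibly randomized estimates $\hat{\boldsymbol\theta}_n$, put $\hat{\mathbf u}_n=\sqrt n(\hat{\boldsymbol\theta}_n-\boldsymbol\theta_0)$. Their local asymptotic risk in direction $\mathbf a\in\mathbb R^d$ is
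$$\mathcal R_{\mathbf a}=\sup_{b>0}\ \liminf_{n\to\infty}\ \sup_{\|\mathbf u\|\le b}\mathbb E_{n,\mathbf u}\Big[\min\big\{b,(\mathbf a^\intercal(\hat{\mathbf u}_n-\mathbf u))^2\big\}\Big].$$
A precision of $n\mathbf J$ corresponds to $\mathcal R_{\mathbf a}=\mathbf a^\intercal\mathbf J^{-1}\mathbf a$.

### C. The Gaussian Rule

The Gaussian rule uses a stacked vector $\mathbf t$ of local estimates $\mathbf t_k$ and its covariance matrix $\widetilde{\boldsymbol\Sigma}$. We omit its prior term, which is negligible for large $n$. With $\mathbf U=\mathbf 1_K\otimes\mathbf I_d$, the fused pdf is
$$q_{\rm G}=\mathcal N\big(\widehat{\boldsymbol\Sigma}\mathbf U^\intercal\widetilde{\boldsymbol\Sigma}^{-1}\mathbf t,\ \widehat{\boldsymbol\Sigma}\big),\qquad \widehat{\boldsymbol\Sigma}=(\mathbf U^\intercal\widetilde{\boldsymbol\Sigma}^{-1}\mathbf U)^{-1}.\tag{1}$$
We take $\mathbf t_k$ to be the average of the particles of agent $k$. For $\widetilde{\boldsymbol\Sigma}$ we take the asymptotic covariance matrix, whose blocks are $n^{-1}\mathbf F_k^{-1}\mathbb E[\mathbf s_k\mathbf s_{k'}^\intercal]\mathbf F_{k'}^{-1}$. In linear models with additive noise, this matrix does not depend on $\boldsymbol\theta_0$. In other models, a consistent estimate of $n\widetilde{\boldsymbol\Sigma}$ can be substituted.

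## III. The Attainable Precision

### A. Information Matrices

Fix $r\ge1$. Let $\boldsymbol\tau(\mathbf y)$ stack the centered derivatives
$$\tau_{k,\alpha}=\partial^\alpha l_k(\mathbf y_k,\boldsymbol\theta_0)-\mathbb E[\partial^\alpha l_k(\mathbf y_k,\boldsymbol\theta_0)],\qquad 1\le k\le K,\quad 1\le|\alpha|\le r,$$
and let $\mathbf z_n=n^{-1/2}\sum_{i=1}^n\boldsymbol\tau(\mathbf y^{(i)})$. Define
$$\mathbf B_r=\mathbb E[\boldsymbol\tau\mathbf s^\intercal],\qquad \mathbf C_r=\mathbb E[\boldsymbol\tau\boldsymbol\tau^\intercal],\qquad \mathbf J_r=\mathbf B_r^\intercal\mathbf C_r^+\mathbf B_r .\tag{2}$$
The rows of $\mathbf B_r$ equal $\mathbb E[\tau_{k,\alpha}\mathbf s_k^\intercal]$, so only pairwise distributions of the $\mathbf y_k$ enter (2).

The matrix $\mathbf J_r$ is the covariance matrix of the orthogonal projection of $\mathbf s$ onto the span of the $\tau_{k,\alpha}$. Hence
$$\mathbf F_k\preceq\mathbf J_1\preceq\mathbf J_2\preceq\cdots\preceq\mathbf F .$$
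Because the joint pdf is positive, $\mathbf C_r$ is nonsingular exactly when the $\tau_{k,\alpha}$ are linearly independent for each agent separately. This always holds for $r=1$.

At the thresholds, Monte Carlo noise contributes a further matrix $\boldsymbol\Omega_r$, indexed like $\mathbf C_r$ and block diagonal over the agents. In block $k$, the entry $(\alpha,\alpha')$ is zero unless $|\alpha|=|\alpha'|=r$. In that case, it is the permanent of the $r\times r$ matrix formed from $\mathbf F_k$ by taking row $i$ exactly $\alpha_i$ times and column $j$ exactly $\alpha'_j$ times. For $d=1$, the only nonzero entry of block $k$ is $r!\,F_k^r$. For nonsingular $\mathbf C_r$ and $c>0$, let
$$\mathbf J_r(c)=\mathbf B_r^\intercal\big(\mathbf C_r+c^{-1}\boldsymbol\Omega_r\big)^{-1}\mathbf B_r .\tag{3}$$
For $r\ge2$, this matrix increases from $\mathbf J_{r-1}$ to $\mathbf J_r$ as $c$ runs from $0$ to $\infty$.

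### B. The Staircase

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider one of the following regimes:*

*(a) $r\ge1$ and $n^{r-1}\ll N\ll n^r$. Set $\mathbf J=\mathbf J_r$.*

*(b) $r\ge2$, $\mathbf C_r$ is nonsingular, and $N/n^{r-1}\to c\in(0,\infty)$. Set $\mathbf J=\mathbf J_r(c)$.*

*Then the following statements hold.*

*(i) There are random vectors $\boldsymbol\Delta_n\Rightarrow\mathcal N(\mathbf 0,\mathbf J)$ such that, in probability,*
$$d_{\rm TV}\Big(p(\cdot|\mathcal X),\ \mathcal N\big(\boldsymbol\theta_0+n^{-1/2}\mathbf J^{-1}\boldsymbol\Delta_n,\ (n\mathbf J)^{-1}\big)\Big)\to0 .$$
*In regime (a), one can take $\boldsymbol\Delta_n=\mathbf B_r^\intercal\mathbf C_r^+\mathbf z_n$.*

*(ii) Every sequence of estimates computed from $\mathcal X$ satisfies $\mathcal R_{\mathbf a}\ge\mathbf a^\intercal\mathbf J^{-1}\mathbf a$ for all $\mathbf a$. The coordinatewise median of $p(\cdot|\mathcal X)$ attains equality.*

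Appendix B contains the proof. Since particles can be discarded, the lower bound $\mathcal R_{\mathbf a}\ge\mathbf a^\intercal\mathbf J_r^{-1}\mathbf a$ holds whenever $N=o(n^r)$.

For conditionally independent agents, $\mathbf s=\sum_k\mathbf s_k$, and thus $\mathbf J_1=\mathbf F$. The steps are therefore caused by dependence. The lowest level of the staircase is the Gaussian rule.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $1\ll N\ll n$. Then $\widehat{\boldsymbol\Sigma}=(n\mathbf J_1)^{-1}$, and $d_{\rm TV}(q_{\rm G},p(\cdot|\mathcal X))\to0$ in probability.*

This is proved in Appendix C. The observation model need not be close to a Gaussian one.

### C. Stable Pooling Functions

The same limits apply to a fusion center that receives the exact pdfs, provided its output is not too sensitive to them.

**Definition 1.** A pooling function $g$, mapping $K$ pdfs on $\Theta$ to a pdf on $\mathbb R^d$, is *$L$-stable* if, for all opinion profiles,
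$$d_{\rm H}^2\big(g[q_1,\ldots,q_K],g[q_1',\ldots,q_K']\big)\le L\sum_{k=1}^K d_{\rm H}^2(q_k,q_k').$$
The risk of a sequence $g_n$ is the risk of an estimate drawn from $g_n[\pi_1,\ldots,\pi_K]$.

**Corollary 3.** *Let Assumptions 1 and 2 hold, and let $L_n\ll n^r$. Every sequence of $L_n$-stable pooling functions satisfies $\mathcal R_{\mathbf a}\ge\mathbf a^\intercal\mathbf J_r^{-1}\mathbf a$. If also $L_n\gg n^{r-1}$, some such sequence attains equality for all $\mathbf a$.*

The proof is also in Appendix C.

### D. Examples

**Example 1 (One Step of Arbitrary Height).** Let $K=2$, $d=1$, and $y_k=\theta+e_k$, where each $e_k$ has the pdf $f_0(e)=1/(\pi\cosh e)$. The angle $\vartheta_k=\arccos(\tanh e_k)$ is uniform on $(0,\pi)$. Hence the functions $\chi_{k,j}=\sqrt2\cos(j\vartheta_k)$, $j\ge1$, are centered and orthonormal for each $k$.

The local score is $x=\tanh(y_k-\theta)$, so $F_k=1/2$. Since $\partial x/\partial\theta=x^2-1$, the $j$th derivative of $l_k$ is a polynomial in $x$ with leading term $(j-1)!\,x^j$. It follows that
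$$\tau_{k,j}=(j-1)!\,2^{1/2-j}\chi_{k,j}+\text{a combination of }\chi_{k,1},\ldots,\chi_{k,j-1}.\tag{4}$$

Fix an integer $r_0\ge2$ and $\rho\in(0,1)$. Let the joint noise pdf be
$$f_0(e_1)f_0(e_2)\Big(1+\sum_{j\ge1}\rho^j\chi_{1,j}\,\chi_{2,jr_0}\Big).\tag{5}$$
The last factor is the average of the Poisson kernel $1+2\sum_j\rho^j\cos(j\,\cdot)$ at $\vartheta_1+r_0\vartheta_2$ and at $\vartheta_1-r_0\vartheta_2$. It is therefore bounded away from zero and has a bounded gradient. Both marginals of (5) equal $f_0$, which is strictly log-concave, and Assumptions 1 and 2 hold.

The only nonzero correlations between the agents are $\mathbb E[\chi_{1,j}\chi_{2,jr_0}]=\rho^j$. Furthermore, $\mathbb E[\chi_{k,j}s_k]$ equals $2^{-1/2}$ for $j=1$ and zero otherwise. Thus (2) gives
$$J_r=1\quad(r<r_0),\qquad J_r=\frac12+\frac1{2(1-\rho^2)}\quad(r\ge r_0).$$
With $o(n^{r_0-1})$ particles, nothing improves on the Gaussian rule. With $N\gg n^{r_0-1}$ particles, the precision improves by a factor that is unbounded as $\rho\to1$. For $N\sim cn^{r_0-1}$, (3) and (4) give
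$$J_{r_0}(c)=\frac12+\frac{1+\sigma^2}{2(1+\sigma^2-\rho^2)},\qquad \sigma^2=\frac{r_0\,2^{r_0-1}}{(r_0-1)!\,c}.$$

**Example 2 (A Step at Every Threshold).** Replace the last factor of (5) by $1+\chi_{1,1}\sum_{j\ge2}3^{-j}\chi_{2,j}$, which is at least $2/3$. The same calculation yields
$$J_r=\frac12+\frac12\Big(1-\sum_{j=2}^r9^{-j}\Big)^{-1}.$$
This sequence is strictly increasing. In this one model, every polynomial particle budget is beaten at first order by a larger one.

## IV. Approximately Linear Gaussian Models

Consider the model $\mathbf y=\mathbf H\boldsymbol\theta+\mathbf e$ of [1, Sec. IX], with local observations $\mathbf y_k=\mathbf H_k\boldsymbol\theta+\mathbf e_k$. Let $\varphi=\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, with marginals $\varphi_k=\mathcal N(\mathbf 0,\boldsymbol\Sigma_{kk})$. We call the model *nondegenerate* if $\boldsymbol\Sigma$ is positive definite and every $\mathbf H_k$ has full column rank. Put
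$$\mathbf V_k=(\mathbf H_k^\intercal\boldsymbol\Sigma_{kk}^{-1}\mathbf H_k)^{-1}\mathbf H_k^\intercal\boldsymbol\Sigma_{kk}^{-1},\qquad \mathbf V=\operatorname{diag}(\mathbf V_1,\ldots,\mathbf V_K).$$
For $\mathbf e\sim\varphi$, it is shown in [1] that one repetition contributes the precision matrices
$$\mathbf J_{\rm G}=\mathbf U^\intercal(\mathbf V\boldsymbol\Sigma\mathbf V^\intercal)^{-1}\mathbf U\qquad\text{and}\qquad\mathbf F_{\rm G}=\mathbf H^\intercal\boldsymbol\Sigma^{-1}\mathbf H$$
to the supra-Bayesian posterior and the oracle posterior, respectively.

**Theorem 4.** *Fix a nondegenerate linear Gaussian model, $\varepsilon\in(0,1)$, and any sequence of positive integers $N_n$. There is a smooth, positive, zero-mean noise pdf $f$, with marginals $f_k$ and covariance matrix $\boldsymbol\Sigma_f$, such that*
$$d_{\rm TV}(f,\varphi)\le\varepsilon,\qquad \sup|f_k/\varphi_k-1|\le\varepsilon,\qquad(1-\varepsilon)\boldsymbol\Sigma\preceq\boldsymbol\Sigma_f\preceq(1+\varepsilon)\boldsymbol\Sigma,\tag{6}$$
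*and such that the model with $\mathbf e\sim f$ has the following properties.*

*(i) Assumptions 1 and 2 hold at every $\boldsymbol\theta_0$, and $(1-\varepsilon)\mathbf J_{\rm G}\preceq\mathbf J_1\preceq(1+\varepsilon)\mathbf J_{\rm G}$.*

*(ii) For every $n$, the exact pdfs $\pi_1,\ldots,\pi_K$ determine an unbiased estimate with covariance matrix at most $(1+\varepsilon)(n\mathbf F_{\rm G})^{-1}$. The covariance matrix of $p(\boldsymbol\theta|\pi_1,\ldots,\pi_K)$, averaged over the prior and the data, obeys the same bound.*

*(iii) At every $\boldsymbol\theta_0$, all estimates based on $N_n$ particles per agent, and all $N_n$-stable pooling functions, satisfy $\mathcal R_{\mathbf a}\ge(1-\varepsilon)\,\mathbf a^\intercal\mathbf J_{\rm G}^{-1}\mathbf a$.*

The construction is given in Appendix D. The pdf $f$ depends on the sequence $(N_n)$, but it does not vary with $n$.

**Example 3 (Size of the Gap).** Let $y_1=\theta+e_1$ and $\mathbf y_2=(\theta+e_2,\,e_3)$. The noise components have unit variance, $e_1$ and $e_3$ have correlation $\rho$, and the other correlations vanish. Then $J_{\rm G}=2$, whereas $F_{\rm G}=1+1/(1-\rho^2)$.

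By (i) and (ii), the variance reported by the Gaussian rule can thus exceed the average variance of the true supra-Bayesian posterior by any given factor, for arbitrarily small $\varepsilon$. Closeness to a linear Gaussian model in the sense of (6) does not make the two fusion results close. By (iii), the prescribed particle budget recovers almost none of the difference.

## V. Outlook

Our results leave several cases open.

- The lower bounds concern independent, unweighted particles and stable pooling functions. They are not bounds on general communication, since an agent could transmit likelihood derivatives directly. Weighted particles and noisy evaluations of the pdfs may have other thresholds.
- Formula (3) assumes that $\mathbf C_r$ is nonsingular. Otherwise, Theorem 1 only places the optimal risk at the threshold between those of the two adjacent levels.
- Our proofs use continuously distributed observations and fixed $K$ and $d$. Discrete observations and growing networks need separate arguments.

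## VI. Concluding Remarks

In smooth models, the Gaussian rule of [1] is asymptotically the supra-Bayesian rule for particle representations of size $1\ll N\ll n$. Each further derivative of the local log-likelihood functions costs another factor of $n$ in the number of particles, and the resulting gain can be arbitrarily large. Fusion of exact pdfs behaves differently. It is discontinuous at linear Gaussian models with $\mathbf J_{\rm G}\ne\mathbf F_{\rm G}$, and no particle budget fixed in advance reproduces its precision in all nearby models.

## Appendix A: Auxiliary Results

### A. Two Standard Facts

*Fact 1* [13, Th. 7.2 and Ex. 6.7]. Under Assumption 1, if $\mathbf u_n\to\mathbf u$, then $P_{n,\mathbf u_n}$ and $P_{n,\mathbf 0}$ are mutually contiguous. Moreover, $\mathbf z_n\Rightarrow\mathcal N(\mathbf B_r\mathbf u,\mathbf C_r)$ under $P_{n,\mathbf u_n}$.

*Fact 2* (local asymptotic minimax theorem [14, Th. 3.11.5]). Suppose the log-likelihood ratios of a sequence of experiments equal $\mathbf u^\intercal\boldsymbol\Delta_n-\frac12\mathbf u^\intercal\mathbf J\mathbf u+o_P(1)$, where $\boldsymbol\Delta_n\Rightarrow\mathcal N(\mathbf 0,\mathbf J)$ and $\mathbf J$ is positive definite. Let $w(\mathbf x)=\min\{b,(\mathbf a^\intercal\mathbf x)^2\}$. Then all randomized estimates satisfy
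$$\sup_{\mathcal U\text{ finite}}\ \liminf_n\ \max_{\mathbf u\in\mathcal U}\mathbb E_{n,\mathbf u}[w(\hat{\mathbf u}_n-\mathbf u)]\ge\int w\,\mathrm d\mathcal N(\mathbf 0,\mathbf J^{-1}).$$
Letting $b\to\infty$ gives $\mathcal R_{\mathbf a}\ge\mathbf a^\intercal\mathbf J^{-1}\mathbf a$.

**Lemma 5.** *Let $\mathbf J$ be positive definite. For each $n$, let $\mathbf B$ and $\mathbf C\succeq\mathbf 0$ satisfy $\operatorname{range}\mathbf B\subseteq\operatorname{range}\mathbf C$ and $\mathbf B^\intercal\mathbf C^+\mathbf B\preceq\mathbf J$. These matrices and their sizes may depend on $n$. Suppose there are Markov kernels, not depending on $\mathbf u$, that map $\mathcal N(\mathbf B\mathbf u,\mathbf C)$ to within $o(1)$ in total variation of the law of $\hat{\mathbf u}_n$ under $P_{n,\mathbf u}$, for each fixed $\mathbf u$. Then $\mathcal R_{\mathbf a}\ge\mathbf a^\intercal\mathbf J^{-1}\mathbf a$.*

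*Proof.* By the Cauchy–Schwarz inequality, $(\mathbf x^\intercal\mathbf B\mathbf u)^2\le(\mathbf x^\intercal\mathbf C\mathbf x)(\mathbf u^\intercal\mathbf J\mathbf u)$. Hence $\mathbf C-\mathbf B\mathbf J^{-1}\mathbf B^\intercal\succeq\mathbf 0$. We can therefore simulate $\mathcal N(\mathbf B\mathbf u,\mathbf C)$ from one observation of $\mathcal N(\mathbf u,\mathbf J^{-1})$ by multiplying by $\mathbf B$ and adding Gaussian noise. Apply Fact 2 to this fixed experiment. The total variation errors vanish in the limit because $w$ is bounded and $\mathcal U$ is finite. ∎

### B. Convergence in Total Variation

**Lemma 6.** *Let $\boldsymbol\tau:\mathbb R^{d_y}\to\mathbb R^D$ be continuously differentiable, with no nontrivial linear combination of its components constant. For each $n$, let $\mathbf y^{(1)},\ldots,\mathbf y^{(n)}$ be independent with a common pdf. Assume that on each compact set, these pdfs are bounded below by a positive constant independent of $n$. If a deterministic translate $\mathbf z_n$ of $n^{-1/2}\sum_i\boldsymbol\tau(\mathbf y^{(i)})$ converges in distribution to a nonsingular Gaussian law, then it converges in total variation.*

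*Proof.* The columns of the Jacobian matrices of $\boldsymbol\tau$, taken over all points, span $\mathbb R^D$. Otherwise, some nontrivial combination of the components would have zero gradient. Thus the map $(\mathbf y^{(1)},\ldots,\mathbf y^{(D)})\mapsto\sum_{i\le D}\boldsymbol\tau(\mathbf y^{(i)})$ has a surjective derivative at some point. Complete it to a local diffeomorphism and change variables. This shows that the law of a sum of $D$ terms dominates $\delta$ times the uniform law on a cube, where the cube and $\delta>0$ do not depend on $n$.

Split the sum into blocks of $D$ terms. Each block sum can be generated by tossing a coin and, with probability $\delta$, drawing uniformly from the cube. With probability tending to one, at least $M=\lfloor\delta n/(2D)\rfloor$ blocks are uniform. Condition on the coins and on everything outside the first $M$ uniform blocks. Then $\mathbf z_n$ is a translate of $n^{-1/2}$ times a sum of $M$ uniform vectors.

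The coordinates of this vector are independent. Their pdfs are log-concave with variances bounded below, so they are unimodal and uniformly bounded. Shifting a unimodal pdf by $x$ changes it in total variation by at most $|x|$ times its maximum. Consequently, uniformly in $\mathbf x$,
$$d_{\rm TV}(\mathbf z_n,\mathbf z_n+\mathbf x)\le C\|\mathbf x\|+o(1).$$

For an independent standard Gaussian vector $\mathbf g$, it follows that $d_{\rm TV}(\mathbf z_n,\mathbf z_n+\sigma\mathbf g)\le C\sigma+o(1)$. For fixed $\sigma>0$, the pdfs of $\mathbf z_n+\sigma\mathbf g$ converge pointwise, and hence in $L_1$ by Scheffé's lemma. Letting $\sigma\to0$ completes the proof. ∎

### C. Approximation of the Local Posteriors

We use the coordinate $\mathbf v=\sqrt n(\boldsymbol\theta-\boldsymbol\theta_0)$, which ranges over $\Theta_n=\sqrt n(\Theta-\boldsymbol\theta_0)$. Let $\mathbf m(\mathbf v)=(\mathbf v^\alpha/\alpha!)_{1\le|\alpha|\le r}$, and let $\mathbf S_n$ be diagonal with entries $n^{-(|\alpha|-1)/2}$. On $\Theta_n$, define
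$$w_{k,n}(\mathbf v)=p(\boldsymbol\theta_0+\mathbf v/\sqrt n)\exp\big(-n\mathcal D_k(\boldsymbol\theta_0+\mathbf v/\sqrt n)\big)$$
and the exponential family
$$q_{k,n}(\mathbf v|\boldsymbol\beta)=w_{k,n}(\mathbf v)\exp\big(\boldsymbol\beta^\intercal\mathbf m(\mathbf v)-A_{k,n}(\boldsymbol\beta)\big),$$
where $A_{k,n}$ is the log-normalizer. It is finite everywhere because $\Theta_n$ is bounded. By Assumption 2,
$$w_{k,n}(\mathbf v)\le Ce^{-\kappa\|\mathbf v\|^2},\qquad w_{k,n}(\mathbf v)\to p(\boldsymbol\theta_0)e^{-\mathbf v^\intercal\mathbf F_k\mathbf v/2}.\tag{7}$$

**Lemma 7.** *Let $\mathbf z_{k,n}$ be the part of $\mathbf z_n$ belonging to agent $k$. In the coordinate $\mathbf v$,*
$$d_{\rm H}^2\big(\pi_k,\ q_{k,n}(\cdot|\mathbf S_n\mathbf z_{k,n})\big)=O_P(n^{-r}).$$

*Proof.* Put
$$W(\boldsymbol\theta)=n^{-1/2}\sum_{i=1}^n\big[l_k(\mathbf y_k^{(i)},\boldsymbol\theta)-l_k(\mathbf y_k^{(i)},\boldsymbol\theta_0)+\mathcal D_k(\boldsymbol\theta)\big].$$
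The Sobolev inequality bounds the supremum of a function on a compact subset of $\Theta'$ by the $L_2(\Theta')$ norms of finitely many of its derivatives. Together with Assumption 2, it justifies differentiating $\mathcal D_k$ under the expectation. The derivatives of $W$ are then normalized sums of centered terms, with second moments bounded in $n$ and $\boldsymbol\theta$. A second application of the inequality gives $\sup_\Theta|\partial^\alpha W|=O_P(1)$ for $1\le|\alpha|\le r+1$.

Restrict to the event that these suprema are at most a fixed constant. The posterior is proportional to $w_{k,n}e^{x}$, where $x(\mathbf v)=\sqrt n\,W(\boldsymbol\theta_0+\mathbf v/\sqrt n)$. The Taylor polynomial of $x$ of degree $r$ is $\tilde x(\mathbf v)=(\mathbf S_n\mathbf z_{k,n})^\intercal\mathbf m(\mathbf v)$. Since $\|\mathbf v\|\le C\sqrt n$ on $\Theta_n$,
$$|x|,\ |\tilde x|\le C\|\mathbf v\|,\qquad|x-\tilde x|\le Cn^{-r/2}\|\mathbf v\|^{r+1}.$$
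By (7), $\int w_{k,n}(e^{x/2}-e^{\tilde x/2})^2\le Cn^{-r}$, and $\int w_{k,n}e^{x}$ is bounded away from zero. Finally, normalizing two vectors in $L_2$ multiplies their distance by at most $2$ divided by the norm of either one. ∎

## Appendix B: Proof of Theorem 1

We drop the index $r$ from $\mathbf B_r$, $\mathbf C_r$, and $\boldsymbol\Omega_r$. In both regimes, $N\to\infty$ and $N=o(n^r)$.

*Step 1: Pass to a hierarchical Gaussian model.* Let $Q_{n,\mathbf u}$ be the following law of $(\mathbf z,\mathcal X)$. First draw $\mathbf z\sim\mathcal N(\mathbf B\mathbf u,\mathbf C)$. Then draw the particles of agent $k$ independently from $q_{k,n}(\cdot|\mathbf S_n\mathbf z_k)$. We claim that, whenever $\mathbf u_n\to\mathbf u$,
$$d_{\rm TV}\big(\text{law of }(\mathbf z_n,\mathcal X)\text{ under }P_{n,\mathbf u_n},\ Q_{n,\mathbf u}\big)\to0.\tag{8}$$

Apply Fact 1 and Lemma 6 to a maximal linearly independent set of components of $\boldsymbol\tau$. Assumption 1 provides the required lower bound on the pdfs. The other components are fixed linear combinations of these, so $\mathbf z_n$ converges in total variation to $\mathcal N(\mathbf B\mathbf u,\mathbf C)$.

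By Lemma 7, replacing each $\pi_k$ by its approximation changes the conditional law of the particles by $O_P(\sqrt{N/n^r})=o_P(1)$ in total variation. By contiguity, this also holds under $P_{n,\mathbf u_n}$. This proves (8).

*Step 2: Analyze the exponential family.* We stack the agents' quantities and write $A_n(\boldsymbol\beta)=\sum_kA_{k,n}(\boldsymbol\beta_k)$. Let $\mathbf z_k^{[1]}$ be the part of $\mathbf z_k$ with $|\alpha|=1$. For bounded $\mathbf z$, the exponent $(\mathbf S_n\mathbf z_k)^\intercal\mathbf m(\mathbf v)$ is at most $C\|\mathbf v\|$ in absolute value and tends to $\mathbf v^\intercal\mathbf z_k^{[1]}$. By (7) and dominated convergence,
$$q_{k,n}(\cdot|\mathbf S_n\mathbf z_k)\to\mathcal N(\mathbf F_k^{-1}\mathbf z_k^{[1]},\mathbf F_k^{-1}),\tag{9}$$
together with all moments and uniformly for bounded $\mathbf z$.

In particular, $\nabla^2A_n(\mathbf S_n\mathbf z)\to\boldsymbol\Gamma(\mathbf z)$. Here $\boldsymbol\Gamma(\mathbf z)$ is block diagonal, and its $k$th block is the covariance matrix of $\mathbf m(\mathbf v)$ under the limit in (9). It is positive definite and depends continuously on the $\mathbf z_k^{[1]}$ only.

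Let $\bar{\mathbf m}$ stack the averages of $\mathbf m$ over each agent's particles, and put
$$\boldsymbol\xi=\sqrt N\big(\bar{\mathbf m}-\nabla A_n(\mathbf S_n\mathbf z)\big).$$
Given $\mathbf z$, Lyapunov's theorem yields $\boldsymbol\xi\Rightarrow\mathcal N(\mathbf 0,\boldsymbol\Gamma(\mathbf z))$.

Let $\tilde\lambda_n(\mathbf u)$ be the ratio of the marginal pdfs of $\mathcal X$ under $Q_{n,\mathbf u}$ and $Q_{n,\mathbf 0}$. The next two steps show that, under $Q_{n,\mathbf 0}$,
$$\tilde\lambda_n(\mathbf u)=\lambda_n^*(\mathbf u)+o_P(1),\qquad\lambda_n^*(\mathbf u)\triangleq\exp\big(\mathbf u^\intercal\boldsymbol\Delta_n-\tfrac12\mathbf u^\intercal\mathbf J\mathbf u\big),\tag{10}$$
where $\boldsymbol\Delta_n$ is a function of $(\mathbf z,\mathcal X)$ and $\boldsymbol\Delta_n\Rightarrow\mathcal N(\mathbf 0,\mathbf J)$.

*Step 3: Regime (a).* Take $\boldsymbol\Delta_n=\mathbf B^\intercal\mathbf C^+\mathbf z$. Since $\operatorname{range}\mathbf B\subseteq\operatorname{range}\mathbf C$, the quantity $\lambda_n^*(\mathbf u)$ is the likelihood ratio of $\mathbf z$, which we also write as $G(\mathbf z)$. Thus $\tilde\lambda_n(\mathbf u)=\mathbb E[G(\mathbf z)|\mathcal X]$.

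Fix $M$, and let $\hat{\mathbf z}$ minimize $\|\nabla A_n(\mathbf S_n\mathbf z')-\bar{\mathbf m}\|$ over $\|\mathbf z'\|\le M$. By Step 2, for large $n$ the function $A_n$ is uniformly strongly convex on the convex set $\{\mathbf S_n\mathbf z':\|\mathbf z'\|\le M\}$. On the event $\|\mathbf z\|\le M$, we therefore have $\|\mathbf S_n(\hat{\mathbf z}-\mathbf z)\|\le C\|\boldsymbol\xi\|/\sqrt N$, and so
$$\|\hat{\mathbf z}-\mathbf z\|\le C\|\boldsymbol\xi\|\sqrt{n^{r-1}/N}=o_P(1).$$
On the complementary event, $\|\hat{\mathbf z}\|\le\|\mathbf z\|$. Conditional expectation minimizes the mean square error, so
$$\limsup_n\mathbb E\big[(\tilde\lambda_n(\mathbf u)-G(\mathbf z))^2\big]\le\limsup_n\mathbb E\big[(G(\hat{\mathbf z})-G(\mathbf z))^2\big]\le\mathbb E\big[e^{C\|\mathbf z\|}\mathbb 1_{\{\|\mathbf z\|>M\}}\big].$$
The last constant does not depend on $M$. Letting $M\to\infty$ proves (10).

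*Step 4: Regime (b).* Put $\mathbf R_n=\mathbf S_n^{-1}/\sqrt N$. It converges to the diagonal matrix $\mathbf R$ with entries $c^{-1/2}$ for $|\alpha|=r$ and zero otherwise.

The marginal pdf of $\mathcal X$ under $Q_{n,\mathbf u}$ is an integral over the latent vector $\mathbf z'$. Substitute $\mathbf z'=\mathbf z+\mathbf R_n\boldsymbol\eta$. Up to a factor that does not depend on $\mathbf u$, this pdf equals
$$\int\mathcal N(\mathbf z+\mathbf R_n\boldsymbol\eta;\mathbf B\mathbf u,\mathbf C)\,\exp\big(\boldsymbol\eta^\intercal\boldsymbol\xi-\psi_n(\boldsymbol\eta)\big)\,\mathrm d\boldsymbol\eta,\tag{11}$$
where
$$\psi_n(\boldsymbol\eta)=N\Big[A_n\big(\mathbf S_n\mathbf z+\tfrac{\boldsymbol\eta}{\sqrt N}\big)-A_n(\mathbf S_n\mathbf z)-\nabla A_n(\mathbf S_n\mathbf z)^\intercal\tfrac{\boldsymbol\eta}{\sqrt N}\Big].$$

For bounded $\boldsymbol\eta$, the vector $\mathbf R_n\boldsymbol\eta$ is bounded, and its entries with $|\alpha|=1$ tend to zero because $r\ge2$. Step 2 gives $\psi_n(\boldsymbol\eta)\to\frac12\boldsymbol\eta^\intercal\boldsymbol\Gamma\boldsymbol\eta$, with $\boldsymbol\Gamma=\boldsymbol\Gamma(\mathbf z)$, uniformly for bounded $\mathbf z$ and $\boldsymbol\eta$.

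Moreover, $\psi_n$ is convex and nonnegative, and it vanishes at $\mathbf 0$. Convergence on a large sphere therefore implies that, for any given $b$, we have $\psi_n(\boldsymbol\eta)\ge b\|\boldsymbol\eta\|-C$ for all $\boldsymbol\eta$ and all large $n$. Dominated convergence thus applies to (11), uniformly for bounded $(\mathbf z,\boldsymbol\xi)$. The limit is a Gaussian convolution. Up to a factor independent of $\mathbf u$, it equals
$$\mathcal N\big(\boldsymbol\zeta;\ \mathbf B\mathbf u,\ \mathbf C+\mathbf R\boldsymbol\Gamma^{-1}\mathbf R\big),\qquad\boldsymbol\zeta=\mathbf z+\mathbf R\boldsymbol\Gamma^{-1}\boldsymbol\xi.\tag{12}$$

We next show that $\mathbf R\boldsymbol\Gamma^{-1}\mathbf R=\boldsymbol\Omega/c$. Fix an agent $k$. By the Schur complement formula, the degree-$r$ block of its inverse covariance matrix is the inverse Gram matrix of the residuals of $\mathbf v^\alpha/\alpha!$, $|\alpha|=r$, after projection onto the polynomials of lower degree. Translation changes a monomial only by terms of lower degree, so we may assume $\mathbf v\sim\mathcal N(\mathbf 0,\mathbf F_k^{-1})$. The residuals are then the Wick monomials $:\!\mathbf v^\alpha\!:/\alpha!$.

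The inner product of two Wick products of degree $r$ is the permanent of the cross-covariance matrix of their factors [20, Th. 3.9]. The vector $\tilde{\mathbf v}=\mathbf F_k\mathbf v$ has covariance matrix $\mathbf F_k$ and satisfies $\mathbb E[\mathbf v\tilde{\mathbf v}^\intercal]=\mathbf I_d$. Hence the $:\!\tilde{\mathbf v}^\alpha\!:$ form the basis dual to the residuals. The inverse Gram matrix is the Gram matrix of this dual basis, whose entries are the permanents defining $\boldsymbol\Omega$.

It follows that, given $\mathbf z$, the vector $\mathbf R\boldsymbol\Gamma^{-1}\boldsymbol\xi$ converges to $\mathcal N(\mathbf 0,\boldsymbol\Omega/c)$. This limit does not depend on $\mathbf z$, so $\boldsymbol\zeta\Rightarrow\mathcal N(\mathbf 0,\mathbf C+\boldsymbol\Omega/c)$. Since $(\mathbf z,\boldsymbol\xi)$ is tight, taking ratios in (12) proves (10) with $\boldsymbol\Delta_n=\mathbf B^\intercal(\mathbf C+\boldsymbol\Omega/c)^{-1}\boldsymbol\zeta$.

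*Step 5: Return to the original model.* Let $\lambda_n(\mathbf u)=p(\mathcal X|\boldsymbol\theta_0+\mathbf u/\sqrt n)/p(\mathcal X|\boldsymbol\theta_0)$. For positive pdfs,
$$\Big|\frac{p_1}{p_0}-\frac{q_1}{q_0}\Big|\le\frac{|p_1-q_1|}{p_0}+\frac{q_1}{q_0}\,\frac{|p_0-q_0|}{p_0}.$$
Together with Markov's inequality, (8) and (10) therefore imply that, under $P_{n,\mathbf 0}$,
$$\lambda_n(\mathbf u_n)=\lambda_n^*(\mathbf u)+o_P(1)\qquad\text{whenever }\mathbf u_n\to\mathbf u.\tag{13}$$
Here $\boldsymbol\Delta_n$ is evaluated at $(\mathbf z_n,\mathcal X)$, and still $\boldsymbol\Delta_n\Rightarrow\mathcal N(\mathbf 0,\mathbf J)$. Evaluating (13) at the unit vectors shows that $\boldsymbol\Delta_n$ equals a function of $\mathcal X$ up to $o_P(1)$. Fact 2 now gives the lower bound in (ii).

*Step 6: Prove convergence of the posterior.* The posterior of $\mathbf u$ is proportional to $\lambda_n\bar p_n$, where $\bar p_n(\mathbf u)=p(\boldsymbol\theta_0+\mathbf u/\sqrt n)/p(\boldsymbol\theta_0)$ on $\Theta_n$ and $\bar p_n=0$ elsewhere.

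For fixed $\mathbf u$, the variable $\lambda_n(\mathbf u)$ is nonnegative, has mean one, and converges in distribution to a variable with mean one. It is therefore uniformly integrable. By (13),
$$\mathbb E\big[|\lambda_n(\mathbf u)-\lambda_n^*(\mathbf u)|\,\mathbb 1_{\{\|\boldsymbol\Delta_n\|\le M\}}\big]\to0 ,$$
and these expectations are bounded for $\|\mathbf u\|\le b$. Fubini's theorem and the tightness of $\boldsymbol\Delta_n$ give
$$\int_{\|\mathbf u\|\le b}|\lambda_n\bar p_n-\lambda_n^*|\,\mathrm d\mathbf u=o_P(1)\qquad\text{for every }b.\tag{14}$$

To control the tails, let $\mathbf v_1$ be the first particle of agent 1 in local coordinates. When the parameter is drawn from the prior, the parameter and this particle are independent draws from $\pi_1$ given the data of agent 1. They are thus exchangeable, and
$$\begin{aligned}\mathbb E\Big[\mathbb 1_{\{\|\mathbf v_1\|\le b'\}}\int_{\|\mathbf u\|>b}\lambda_n\bar p_n\,\mathrm d\mathbf u\Big]&=\int_{\|\mathbf u\|>b}P_{n,\mathbf u}(\|\mathbf v_1\|\le b')\,\bar p_n(\mathbf u)\,\mathrm d\mathbf u\\&=\int_{\|\mathbf u\|\le b'}P_{n,\mathbf u}(\|\mathbf v_1\|>b)\,\bar p_n(\mathbf u)\,\mathrm d\mathbf u.\end{aligned}$$
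By (8) and (9), $\mathbf v_1$ is tight under $P_{n,\mathbf u}$ for each $\mathbf u$. For fixed $b'$, the upper limit in $n$ of the last integral therefore tends to zero as $b\to\infty$. Also, $P_{n,\mathbf 0}(\|\mathbf v_1\|>b')$ is small for large $b'$. Hence the tail integral of $\lambda_n\bar p_n$ is negligible in probability.

The same holds for $\lambda_n^*$ because $\boldsymbol\Delta_n$ is tight, so (14) extends to all of $\mathbb R^d$. Since $\int\lambda_n^*$ is bounded below by a positive constant, normalization proves (i).

By (i), the posterior median satisfies $\hat{\mathbf u}_n=\mathbf J^{-1}\boldsymbol\Delta_n+o_P(1)$. Le Cam's third lemma and (13) give $\hat{\mathbf u}_n-\mathbf u_n\Rightarrow\mathcal N(\mathbf 0,\mathbf J^{-1})$ under $P_{n,\mathbf u_n}$ for every convergent sequence $\mathbf u_n$. The risk of the median is therefore $\mathbf a^\intercal\mathbf J^{-1}\mathbf a$. ∎

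## Appendix C: Proofs of the Corollaries

### A. Proof of Corollary 2

Take $r=1$ and $\mathbf D=\operatorname{diag}(\mathbf F_1,\ldots,\mathbf F_K)$. Then $\mathbf B_1=\mathbf D\mathbf U$ and $n\widetilde{\boldsymbol\Sigma}=\mathbf D^{-1}\mathbf C_1\mathbf D^{-1}$, which gives $\widehat{\boldsymbol\Sigma}=(n\mathbf J_1)^{-1}$.

By (8), (9), and $N\to\infty$, we have $\sqrt n(\mathbf t-\mathbf U\boldsymbol\theta_0)=\mathbf D^{-1}\mathbf z_n+o_P(1)$. The mean in (1) is thus
$$\boldsymbol\theta_0+n^{-1/2}\mathbf J_1^{-1}\mathbf B_1^\intercal\mathbf C_1^{-1}\mathbf z_n+o_P(n^{-1/2}).$$
Comparison with Theorem 1(i) completes the proof. ∎

### B. Proof of Corollary 3

Replace each input $\pi_k$ by the approximation of Lemma 7. By stability and contiguity, the output changes by $O_P(\sqrt{L_n/n^r})=o_P(1)$ in total variation under each $P_{n,\mathbf u}$. A draw from the new output is a randomized function of $\mathbf z_n$. As shown in Step 1 of Appendix B, $\mathbf z_n$ converges in total variation to $\mathcal N(\mathbf B_r\mathbf u,\mathbf C_r)$. Lemma 5 gives the lower bound.

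For attainment, draw $N=\lfloor L_n\rfloor$ particles from each input pdf, apply the median estimate of Theorem 1, and add independent $\mathcal N(\mathbf 0,n^{-2}\mathbf I_d)$ noise. Let $g_n$ return the pdf of the result. Subadditivity and the data processing inequality for $d_{\rm H}^2$ show that $g_n$ is $N$-stable. The added noise is $o_P(n^{-1/2})$, so the risk is $\mathbf a^\intercal\mathbf J_r^{-1}\mathbf a$. ∎

## Appendix D: Proof of Theorem 4

We add a small series of rapid oscillations to each local log-pdf. The whole series encodes the agent's sample mean, but every finite part of it is almost useless for estimation. In this appendix, $\mathrm i$ is the imaginary unit, and constants $C$ depend only on the given Gaussian model.

### A. Construction and Proof of (i)

Let $\delta\in(0,1)$ be small and $\Lambda$ large. For each agent, choose a basis of its observation space consisting of vectors $\mathbf b$ with $\|\mathbf H_k^\intercal\mathbf b\|=1$. This is possible because $\mathbf H_k\neq\mathbf 0$. Let $\mathbf b_{k,1},\mathbf b_{k,2},\ldots$ run cyclically through this basis, and put
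$$\omega_j=\Lambda(j+1/j),\qquad\boldsymbol\nu_{k,j}=\omega_j\mathbf b_{k,j},\qquad h_k(\mathbf e_k)=\sum_{j\ge1}\gamma_j\cos(\boldsymbol\nu_{k,j}^\intercal\mathbf e_k).$$

The amplitudes range over the set $\mathcal G=\{(\gamma_j):0\le\gamma_j\le\bar\gamma e^{-j^2}\}$, which is compact in the product topology. Given $\delta$ and $\Lambda$, we take $\bar\gamma>0$ so small that every $h_k$, its gradient, and its Hessian are bounded in norm by $\delta/8$. Strictly positive amplitudes will be selected in Part D.

Let $f_k\propto\varphi_ke^{h_k}$. Then $|f_k/\varphi_k-1|\le\delta/2$. Consequently, $\tilde f_k=(f_k-(1-\delta)\varphi_k)/\delta$ is a pdf lying between $\varphi_k/2$ and $3\varphi_k/2$. Define
$$f=(1-\delta)\varphi+\delta\prod_{k=1}^K\tilde f_k.\tag{15}$$
This pdf is smooth, positive, and even, and its marginals are the $f_k$. For small $\delta$, it satisfies (6).

The ratio $\tilde f_k/\varphi_k$ has a bounded gradient, so $\|\nabla\log f(\mathbf e)\|\le C(1+\|\mathbf e\|)$. The Fisher information is thus finite and constant in $\boldsymbol\theta$, and Assumption 1 follows from [13, Lem. 7.6]. All derivatives of $h_k$ are bounded, and $\log f_k$ is strongly concave for small $\delta$. This gives Assumption 2.

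Finally, each local score differs uniformly by $O(\delta)$ from its Gaussian counterpart. By (15), $\mathbf B_1$ and $\mathbf C_1$ differ by $O(\delta)$ from their Gaussian values. Those values give $\mathbf J_{\rm G}$, and the Gaussian $\mathbf C_1$ is nonsingular. Hence $\mathbf J_1=\mathbf J_{\rm G}+O(\delta)$, which proves (i).

### B. Proof of (ii)

Assume that all $\gamma_j$ are positive. The function $\log\pi_k(\boldsymbol\theta)-\log p(\boldsymbol\theta)$ is a quadratic polynomial plus
$$\sum_{j\ge1}\gamma_j\operatorname{Re}\Big(e^{-\mathrm i\boldsymbol\nu_{k,j}^\intercal\mathbf H_k\boldsymbol\theta}\sum_{i=1}^ne^{\mathrm i\boldsymbol\nu_{k,j}^\intercal\mathbf y_k^{(i)}}\Big).\tag{16}$$
The decay of $\gamma_j$ makes (16) an entire function of $\boldsymbol\theta$.

Suppose two data sets give the same $\pi_k$. The two functions then agree on $\Theta$, and hence on $\mathbb R^d$. Their polynomial parts have a bounded difference, which must be constant. The frequencies $\pm\mathbf H_k^\intercal\boldsymbol\nu_{k,j}$ are distinct and nonzero, since the norms $\omega_j$ are distinct and positive. Averaging against each frequency over large cubes shows that the inner sums in (16) agree for every $j$.

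Fix a basis vector $\mathbf b$. Write the difference between the counting measures of the values $\mathbf b^\intercal\mathbf y_k^{(i)}$ in the two data sets as finitely many masses $c_l$ at distinct points $x_l$. For all $j$ in an infinite arithmetic progression,
$$\sum_lc_l\,e^{\mathrm i\Lambda jx_l}\,e^{\mathrm i\Lambda x_l/j}=0.\tag{17}$$

Put $P_m(j)=\sum_lc_lx_l^me^{\mathrm i\Lambda jx_l}$. If $P_0,\ldots,P_{m-1}$ vanish on the progression, expanding the last exponential in (17) gives $P_m(j)=O(1/j)$. Along the progression, $P_m$ is a finite combination of geometric sequences whose ratios have modulus one. After equal ratios are grouped, its mean square is the sum of the squared moduli of its coefficients. Since $P_m(j)\to0$, it vanishes identically on the progression.

By induction, this holds for all $m\ge0$. For one fixed $j$, the Vandermonde determinant now gives $c_l=0$ for all $l$.

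Since $\mathbf b$ ranges over a basis, $\pi_k$ determines the sample mean $\bar{\mathbf y}_k$. This dependence is Borel measurable: the map from the data to $\pi_k\in L_1$ is continuous, so it sends closed sets to countable unions of compact sets.

The fusion center can therefore form $\hat{\boldsymbol\theta}=\mathbf F_{\rm G}^{-1}\mathbf H^\intercal\boldsymbol\Sigma^{-1}\bar{\mathbf y}$. This estimate is unbiased, and by (6) its covariance matrix is at most $(1+\varepsilon)(n\mathbf F_{\rm G})^{-1}$. The posterior mean has the smallest mean square error matrix among functions of $\pi_1,\ldots,\pi_K$, which gives the second claim of (ii).

### C. The Information in Finitely Many Oscillations

Let $\boldsymbol\tau^m(\mathbf e)$ stack $\mathbf V_k\mathbf e_k$, $\cos(\boldsymbol\nu_{k,j}^\intercal\mathbf e_k)$, and $\sin(\boldsymbol\nu_{k,j}^\intercal\mathbf e_k)$ for all $k$ and all $j\le m$. No nontrivial combination of these components is constant. Put
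$$\mathbf C^m=\operatorname{Cov}_f(\boldsymbol\tau^m),\qquad\mathbf B^m=\mathbb E_f[\partial\boldsymbol\tau^m/\partial\mathbf e]\,\mathbf H .$$
We claim that, for small $\delta$ and large $\Lambda$,
$$(\mathbf B^m)^\intercal(\mathbf C^m)^{-1}\mathbf B^m\preceq(1-\varepsilon)^{-1}\mathbf J_{\rm G}\qquad\text{for all }m\text{ and all }(\gamma_j)\in\mathcal G.\tag{18}$$

The quadratic form of the left side at $\mathbf u$ is the supremum of $(\mathbb E_f[\nabla T]^\intercal\mathbf H\mathbf u)^2/\operatorname{Var}_f(T)$ over nonzero combinations $T$ of the components of $\boldsymbol\tau^m$. Write
$$T=T_0+T_1,\qquad T_0=\mathbf w^\intercal\mathbf V\mathbf e,\qquad T_1=\sum_{\boldsymbol\nu\in\mathcal V}c_{\boldsymbol\nu}e^{\mathrm i\boldsymbol\nu^\intercal\mathbf e}.$$
Here $\mathcal V$ consists of all $\pm\boldsymbol\nu_{k,j}$, embedded in $\mathbb R^{d_y}$, and the coefficient vector $\mathbf c$ has finite support.

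We have $\omega_{j+1}-\omega_j\ge\Lambda/2$, and frequencies of different agents are orthogonal. Distinct points of $\mathcal V_0=\mathcal V\cup\{\mathbf 0\}$ are therefore at distance at least $\Lambda/C$. By volume comparison, a ball of radius $x\ge\Lambda/C$ contains at most $C(x/\Lambda)^{d_y}$ of them. Hence
$$\eta\triangleq\sup_{\boldsymbol\nu\in\mathcal V_0}\ \sum_{\boldsymbol\nu'\in\mathcal V_0\setminus\{\boldsymbol\nu\}}(1+\|\boldsymbol\nu-\boldsymbol\nu'\|)\,e^{-(\boldsymbol\nu-\boldsymbol\nu')^\intercal\boldsymbol\Sigma(\boldsymbol\nu-\boldsymbol\nu')/2}\to0\qquad(\Lambda\to\infty).$$

The Gaussian characteristic function and its gradient now give
$$\big|\mathbb E_\varphi[T_1^2]-\|\mathbf c\|^2\big|\le\eta\|\mathbf c\|^2,\qquad|\mathbb E_\varphi[T_1]|\le\eta\|\mathbf c\|,\qquad\|\mathbb E_\varphi[T_1\mathbf e]\|\le C\eta\|\mathbf c\|.\tag{19}$$
The same estimates hold for the part $T_{1,k}$ of $T_1$ that belongs to one agent, with its own coefficients. Since $f\ge(1-\delta)\varphi$, it follows that
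$$\operatorname{Var}_f(T)\ge(1-\delta)(1-C\eta)\big(\operatorname{Var}_\varphi(T_0)+\|\mathbf c\|^2\big).\tag{20}$$

For the numerator, $\mathbf V\mathbf H=\mathbf U$ implies
$$|\nabla T_0^\intercal\mathbf H\mathbf u|=|\mathbf w^\intercal\mathbf U\mathbf u|\le(\mathbf u^\intercal\mathbf J_{\rm G}\mathbf u)^{1/2}\operatorname{Var}_\varphi(T_0)^{1/2}.$$
Integration by parts gives $\mathbb E_f[\nabla T_{1,k}]=-\int T_{1,k}\nabla f_k$. We also have $\|\nabla f_k-\nabla\varphi_k\|\le C\delta(1+\|\mathbf e_k\|)\varphi_k$. By (19) and the Cauchy–Schwarz inequality, $\|\mathbb E_f[\nabla T_1]\|\le C(\eta+\delta)\|\mathbf c\|$.

Combining these two bounds with (20), the supremum is at most
$$\frac{\mathbf u^\intercal\mathbf J_{\rm G}\mathbf u+C(\eta+\delta)^2\|\mathbf u\|^2}{(1-\delta)(1-C\eta)}.$$
Because $\mathbf J_{\rm G}$ is positive definite, (18) follows. We now fix $\delta$, $\Lambda$, and $\bar\gamma$.

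### D. Choice of the Amplitudes and Proof of (iii)

Define
$$\mathbf z_n^m=n^{-1/2}\sum_{i=1}^n\big(\boldsymbol\tau^m(\mathbf y^{(i)}-\mathbf H\boldsymbol\theta_0)-\mathbb E_f[\boldsymbol\tau^m]\big).$$
Under $P_{n,\mathbf u}$, the arguments are distributed as $\mathbf e+\mathbf H\mathbf u/\sqrt n$. The law of $\mathbf z_n^m$ thus does not depend on $\boldsymbol\theta_0$, and it is defined for every $\mathbf u$. Let $\epsilon_{n,m}$ be the supremum of its total variation distance from $\mathcal N(\mathbf B^m\mathbf u,\mathbf C^m)$ over $\|\mathbf u\|\le m$ and $(\gamma_j)\in\mathcal G$.

For fixed $m$, we have $\epsilon_{n,m}\to0$. By compactness, it suffices to check this along subsequences on which $\mathbf u$ and the amplitudes converge. The pdfs (15) then converge pointwise and are dominated by a fixed sum of two Gaussian functions. Hence $\mathbf B^m$ and $\mathbf C^m$ converge, and the limit of $\mathbf C^m$ is nonsingular. Since $\boldsymbol\tau^m$ has bounded second derivatives, the mean of $\mathbf z_n^m$ is $\mathbf B^m\mathbf u+o(1)$. Lyapunov's theorem gives convergence in distribution. Lemma 6, which applies because $f\ge(1-\delta)\varphi$, turns this into convergence in total variation.

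We can therefore choose $m(n)\to\infty$ so slowly that $\epsilon_{n,m(n)}\to0$. This choice does not depend on the amplitudes.

For each $j$, only finitely many $n$ satisfy $m(n)<j$. Select $\gamma_j\in(0,\bar\gamma e^{-j^2}]$ such that $\gamma_j\le2^{-j}/(n^2N_n)$ for all these $n$. Then
$$n\sum_{j>m(n)}\gamma_j\le\frac1{nN_n}\qquad\text{for every }n.\tag{21}$$

Let $\pi_k'$ be obtained from $\pi_k$ by deleting the terms $j>m(n)$ from (16) and normalizing again. By (21), $d_{\rm H}(\pi_k,\pi_k')\le2/(nN_n)$ for all data, and so
$$N_n\sum_{k=1}^Kd_{\rm H}^2(\pi_k,\pi_k')\to0 .$$
Replacing every $\pi_k$ by $\pi_k'$ thus changes the law of the particles, or the output of an $N_n$-stable pooling function, by $o(1)$ in total variation.

Up to an additive constant, the quadratic part of the log-likelihood function depends on the data only through $\sum_i\mathbf V_k\mathbf y_k^{(i)}$. Hence the profile $(\pi_1',\ldots,\pi_K')$ is a function of $\mathbf z_n^{m(n)}$. For each fixed $\mathbf u$ and large $n$, the law of this vector is within $\epsilon_{n,m(n)}$ of $\mathcal N(\mathbf B^{m(n)}\mathbf u,\mathbf C^{m(n)})$. By (18), Lemma 5 applies with $\mathbf J=(1-\varepsilon)^{-1}\mathbf J_{\rm G}$, which proves (iii). ∎
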